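# GLOBAL STRONG DUALITY FOR MULTIOBJECTIVE FRACTIONAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

Egudo's strong duality theorem treats one efficient solution of a multiobjective fractional program at a time. We obtain a global correspondence between primal and dual solutions. Let the numerators $f_i$ be non-negative and convex, the denominators $g_i$ positive and concave, and the feasible set compact and described by convex constraints satisfying a constraint qualification. If the multipliers of the Schaible type dual are taken to be $w_i(f_i+g_i)$, then each positive weight vector $w$ determines exactly one common efficient value of the program and of its dual with positive multipliers. This value is locally Lipschitz in $w$, and every efficient value is a limit of such values. These results need no strict convexity, and they extend to $\rho$-convex functions under a non-negative curvature condition when the feasible set remains convex. We find all continuous positive multiplier rules with the same uniqueness property. In the convex case we also obtain the solutions for each weight from one convex program, and we prove strong duality in the limit, with no constraint qualification, at every efficient value whose set of solutions is compact.

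### 1 INTRODUCTION AND PRELIMINARIES

The subject of this paper is the program

$$\text{(FP):}\qquad \text{Minimise } F(x)=\left(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\right)$$

subject to

$$x\in X=\{x\in C: h(x)\le 0\},$$

where $C\subseteq\mathbb R^n$ is open and convex, $h=(h_1,\dots,h_m)$, $X\neq\emptyset$, and $f_i\ge0$, $g_i>0$ on $C$. Inequalities between vectors, and positive parts $z_+$, are taken componentwise.

**Definition 1.** A point $u\in X$ is *efficient*, and $F(u)$ is an *efficient value*, if no $x\in X$ has $F(x)\le F(u)$ and $F(x)\ne F(u)$. For a maximisation problem, read $\ge$ in place of $\le$.

**Definition 2.** A function $\varphi:C\to\mathbb R$ is *$\rho$-convex* [14] if $\varphi-\rho\|\cdot\|^2$ is convex. Its subdifferential is $\partial\varphi(u)=\partial(\varphi-\rho\|\cdot\|^2)(u)+2\rho u$.

Such a function is locally Lipschitz. The map $\partial\varphi$ is locally bounded, with non-empty convex values and closed graph [12], and

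$$\varphi(x)-\varphi(u)\ge \xi^\top(x-u)+\rho\|x-u\|^2\qquad(x\in C,\ \xi\in\partial\varphi(u)).$$

Throughout, $f_i$, $-g_i$ and $h_j$ are $\rho_i$-convex, $\sigma_i$-convex and $\gamma_j$-convex respectively. We speak of the *convex case* when all these constants are taken to be zero.

Extending work of Schaible [13] and Weir [15], Egudo [5] studied the following two duals. We write (FD2) with subgradients, and we omit the normalisation $\sum\tau_i=1$ because the constraints are homogeneous in $(\tau,y)$.

**Weir type dual** (for differentiable functions).

$$\text{(FD1):}\qquad \text{Maximise } F(u)$$

subject to

$$\sum_{i}\tau_i\nabla F_i(u)+\sum_j y_j\nabla h_j(u)=0,\tag{1}$$

$$u\in C,\quad y^\top h(u)\ge0,\quad y\ge0,\quad \tau\ge0,\quad\tau\ne0.\tag{2}$$

**Schaible type dual.**

$$\text{(FD2):}\qquad \text{Maximise } \lambda=F(u)$$

subject to (2) and

$$0\in A(u,\tau,y):=\sum_i\tau_i\big(\partial f_i(u)+F_i(u)\,\partial(-g_i)(u)\big)+\sum_jy_j\,\partial h_j(u).\tag{3}$$

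The same programs with the restriction $\tau>0$ are denoted by (FD1$^+$) and (FD2$^+$).

**Definition 3.** An *optimal triple* is a feasible point $(u,\tau,y)$ of (FD2) with $u\in X$. Its *value* is $F(u)$.

An optimal triple has $y^\top h(u)=0$. Put

$$\kappa=\kappa(u,\tau,y)=\sum_i\tau_i\big(\rho_i+F_i(u)\sigma_i\big)+\sum_jy_j\gamma_j .$$

We shall refer to three hypotheses.

- **(H)** $\kappa\ge0$ at every feasible point of (FD2).
- **(E)** (H) holds, and every feasible point of (FD2) has $\tau>0$ or $\kappa>0$.
- **(Q)** $X$ is compact and convex. For each $u\in X$, every element of the normal cone $N_X(u)$ lies in $\sum_jy_j\partial h_j(u)$ for some $y\ge0$ with $y^\top h(u)=0$.

In the convex case (H) is automatic, and (Q) holds if $X$ is compact and either $h$ is affine or Slater's condition is satisfied.

In [5, Theorems 2 and 6], Egudo showed that an efficient solution belongs to a dual feasible point if one of its $\epsilon$-constraint programs satisfies a constraint qualification. That point is efficient for the dual under (E), or under analogous conditions requiring strict convexity or strict pseudoconvexity wherever some $\tau_i$ vanishes. Egudo, Weir and Mond [6] later avoided constraint qualifications in multiobjective duality by modifying the dual. For ratios, Boţ, Chares and Wanka [3] gave a conjugate dual, and Moustaid et al. [11] gave sequential conditions for efficiency without a constraint qualification.

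Descriptions of all solutions by weights are known in narrower settings. Continuous parametrisations for strongly convex objectives are given in [8, 10]. For linear ratios, Yen and Phuong [16], building on a condition of Malivert, used monotone affine variational inequalities, which correspond to $\tau_i=w_ig_i(u)$. A related skew-symmetric weighting occurs in welfare theory [2]. In [2, 16] a weight need not determine the value.

Here we use the multipliers $\tau_i=w_i(f_i(u)+g_i(u))$ and prove the following.

- Under (H) and (Q), each positive weight determines one efficient value, with an explicit Lipschitz estimate (Theorem 2). Under (E) and (Q), the correspondence extends to the closed simplex and covers all efficient values (Corollary 2).
- Under (H) and (Q), every efficient value is the end of a uniquely determined path of values of (FD2$^+$). In the convex case, (Q) may be replaced by compactness of the set of solutions with that value (Theorem 3).
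- The continuous positive multiplier rules which give uniqueness are classified (Theorem 4).
- In the convex case, the optimal triples of a given positive weight come from one convex program (Theorem 5).

Compactness is not assumed in [5], but it cannot simply be omitted here (Remark 3). When all $g_i=1$, our rule gives the weighted least squares compromise solutions familiar from Yu [17]. For different denominators the results appear to be new even for linear ratios. The idea of parametrising primal and dual variables together comes from Minty [9]. Theorem 3 uses regularisation of Browder–Tikhonov type [4], and its density statement is of the kind proved for convex sets in [1].

Four lemmas will be needed.

LEMMA 1. *Let $u,x\in C$, $\tau\ge0$, $y\ge0$ and $\zeta\in A(u,\tau,y)$. Then*

$$\sum_i\tau_ig_i(x)\big(F_i(x)-F_i(u)\big)+y^\top\big(h(x)-h(u)\big)\ge\zeta^\top(x-u)+\kappa\|x-u\|^2.\tag{4}$$

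PROOF: Multiply the subgradient inequalities for $f_i$, $-g_i$ and $h_j$ by $\tau_i$, $\tau_iF_i(u)$ and $y_j$ respectively. Add them and use $f_i(u)=F_i(u)g_i(u)$. ■

LEMMA 2. *Let $(u,\tau,y)$ and $(u',\tau',y')$ be feasible for (FD2), with values $\lambda,\lambda'$. Put $c_i=\tau_i/g_i(u)$, $c_i'=\tau_i'/g_i(u')$ and $G_i=g_i(u)g_i(u')$. Suppose either that both are optimal triples, or that $y=h(u)_+$ and $y'=h(u')_+$. Then*

$$\sum_iG_i(c_i-c_i')(\lambda_i-\lambda_i')+(\kappa+\kappa')\|u-u'\|^2\le0.\tag{5}$$

PROOF: Apply (4), with $\zeta=0$, to the first triple at $x=u'$ and to the second at $x=u$. The sum shows that the left side of (5) is at most $-(y-y')^\top(h(u)-h(u'))$. For optimal triples this equals $y^\top h(u')+y'^\top h(u)\le0$. In the other case it is non-positive because $t\mapsto t_+$ is non-decreasing. ■

The next two lemmas are standard.

LEMMA 3. *Let $K\subset C$ be non-empty, compact and convex, and let $\tau(\cdot)\ge0$ and $y(\cdot)\ge0$ be continuous on $K$. Then there are $u\in K$ and $\zeta\in A(u,\tau(u),y(u))$ with $\zeta^\top(x-u)\ge0$ for all $x\in K$.*

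PROOF: The map $B(u)=A(u,\tau(u),y(u))$ has closed graph and non-empty convex values, all contained in a closed ball $D$. Let $\Pi$ be the projection onto $K$. By Kakutani's theorem [7], the map $(u,\zeta)\mapsto\{\Pi(u-\zeta)\}\times B(u)$ has a fixed point in $K\times D$. The equation $u=\Pi(u-\zeta)$ is the required inequality. ■

LEMMA 4. *Assume (Q).*

(a) *Let $u\in X$ and $0\ne\tau\ge0$. Then $(u,\tau)$ extends to an optimal triple if and only if $0\in A(u,\tau,0)+N_X(u)$. This property passes to limits with $\tau\neq0$.*

(b) *If $\tau(\cdot)\ge0$ is continuous and nowhere the zero vector on $X$, there is an optimal triple $(u,\tau(u),y)$.*

(c) *Every efficient solution belongs to an optimal triple.*

PROOF: (a) Sufficiency is (Q). Conversely, let $y\geq 0$, $y^\top h(u)=0$, $\xi\in\sum y_j\partial h_j(u)$ and $x\in X$. For $0<t\le1$,

$$0\ge y^\top h(u+t(x-u))\ge t\,\xi^\top(x-u)+t^2\|x-u\|^2\sum_jy_j\gamma_j .$$

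Dividing by $t$ and letting $t\to0$ gives $\xi\in N_X(u)$. The last assertion holds because $A$ is locally bounded and both $A$ and $N_X$ have closed graphs.

(b) Use Lemma 3 with $K=X$ and $y(\cdot)=0$, and then (a).

(c) Let $u$ be efficient, with value $\lambda$. Choose $L\ge0$ so that adding $L\|\cdot-u\|^2$ makes every $f_i$ and $-g_i$ convex. The convex functions $f_i-\lambda_ig_i+L(1+\lambda_i)\|\cdot-u\|^2$ vanish at $u$, and their maximum is non-negative on $X$. The subdifferential rules for maxima and sums give $0\in A(u,\tau,0)+N_X(u)$ with $\tau\ge0$ and $\sum\tau_i=1$. ■

### 2 SCHAIBLE TYPE DUALITY

We begin with Egudo's weak duality theorem [5, Theorem 4], in subgradient form.

**THEOREM 1 (WEAK DUALITY).** *Assume (H). Let $(u,\tau,y)$ be feasible for (FD2), with $\tau>0$ or $\kappa>0$. Then no $x\in X$ satisfies $F(x)\le F(u)$ and $F(x)\ne F(u)$.*

PROOF: For $x\in X$ we have $y^\top(h(x)-h(u))\le0$, so (4) gives

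$$\sum_i\tau_ig_i(x)\big(F_i(x)-F_i(u)\big)\ge\kappa\|x-u\|^2\ge0.\tag{6}$$

For an $x$ as in the statement, the left side is non-positive and $x\ne u$. If $\tau>0$ the left side is negative, and if $\kappa>0$ the middle term is positive. Either case contradicts (6). ■

**COROLLARY 1.** *Under (H), an optimal triple $(u,\tau,y)$ with $\tau>0$ is efficient for (FD2$^+$), and $u$ is efficient for (FP). Under (E), every optimal triple is efficient for (FD2), and its $u$ is efficient for (FP).*

PROOF: Apply Theorem 1 to the given triple, and then to each competing dual point with $x=u$. ■

Let $\overline W=\{w\ge0:\sum w_i=1\}$ and $W=\{w\in\overline W:w>0\}$. After multiplying $(\tau,y)$ by a positive number, every optimal triple satisfies

$$\tau_i=w_i\big(f_i(u)+g_i(u)\big),\qquad i=1,\dots,p,\tag{7}$$

for exactly one $w\in\overline W$, which we call its *weight*. Its *reduced form* is the pair $(F(u),c/\sum_jc_j)$, where $c_i=\tau_i/g_i(u)$. Under (Q) we fix $\mu,M>0$ with $\mu\le g_i\le f_i+g_i\le M$ on $X$ for all $i$.

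**THEOREM 2 (STRONG DUALITY).** *Assume (H) and (Q).*

(i) *For every $w\in W$ there is an optimal triple of weight $w$. All such triples have the same value $\lambda(w)$, and this value is efficient for both (FP) and (FD2$^+$).*

(ii) *Optimal triples of weights $w,w'\in W$ satisfy, in the notation of Lemma 2,*

$$\sum_iG_i(w_i+w_i')(\lambda_i-\lambda_i')^2\le\sum_iG_i(2+\lambda_i+\lambda_i')^2\,\frac{(w_i-w_i')^2}{w_i+w_i'}.\tag{8}$$

*In particular, if all components of $w$ and $w'$ are at least $\omega>0$, then*

$$\|\lambda(w)-\lambda(w')\|\le\frac{M^2}{\mu^2\omega}\,\|w-w'\|.$$

(iii) *The reduced form of an optimal triple with $\tau>0$ depends only on its weight. The resulting map from $W$ onto the set of all these reduced forms is a homeomorphism, and both it and its inverse are locally Lipschitz.*

PROOF: Lemma 4(b), applied to (7), gives existence, and Corollary 1 gives efficiency.

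Scale two triples so that (7) holds. Then $c_i=w_i(1+\lambda_i)$ and $c_i'=w_i'(1+\lambda_i')$, whence

$$2(c_i-c_i')=(w_i+w_i')(\lambda_i-\lambda_i')+(2+\lambda_i+\lambda_i')(w_i-w_i').$$

Substitution in (5) yields

$$\sum_iG_i(w_i+w_i')(\lambda_i-\lambda_i')^2+2(\kappa+\kappa')\|u-u'\|^2\le\sum_iG_i(2+\lambda_i+\lambda_i')\,|w_i-w_i'|\,|\lambda_i-\lambda_i'|.\tag{9}$$

Since $\kappa,\kappa'\ge0$, the Cauchy–Schwarz inequality gives (8). Taking $w=w'$ proves the uniqueness in (i). The Lipschitz bound follows from $\mu^2\le G_i\le M^2$ and $2+\lambda_i+\lambda_i'\le2M/\mu$.

The reduced form $(\lambda,\hat c)$ of a triple of weight $w$ is given by

$$\lambda=\lambda(w),\qquad \hat c_i=\frac{w_i(1+\lambda_i)}{\sum_jw_j(1+\lambda_j)},$$

and so is locally Lipschitz in $w$. The weight is recovered from it by the smooth formula

$$w_i=\frac{\hat c_i/(1+\lambda_i)}{\sum_j\hat c_j/(1+\lambda_j)}.\tag{10}$$

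This proves (iii). ■

**Remark 1.** Inequality (8), and with it uniqueness, uses only (H). It is sharp. Take $X=[0,1]$, $g_1=g_2=1$ and $f=(x,1-x)$ on $X$. The points $1/3$ and $2/3$ have weights $(5/9,4/9)$ and $(4/9,5/9)$, and both sides of (8) equal $2/9$.

Under Egudo's hypothesis the boundary of the simplex can be included.

**COROLLARY 2.** *Assume (E) and (Q). Then each $w\in\overline W$ is the weight of an optimal triple, and all triples of that weight have one value $\lambda(w)$, efficient for (FP) and (FD2). The map $\lambda$ is continuous from $\overline W$ onto the set of efficient values of (FP). The reduced forms of all optimal triples form a set homeomorphic to $\overline W$.*

*If in addition $\kappa\ge\kappa_0\sum\tau_i$ at all optimal triples, for some $\kappa_0>0$, then $w$ determines $u$, and $w\mapsto u$ is a Lipschitz map of $\overline W$ onto the set of efficient solutions.*

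PROOF: Existence, efficiency and surjectivity follow from Lemma 4 and Corollary 1. Inequality (9) remains valid on $\overline W$. If $w=w'\notin W$, then $\kappa>0$ by (E), and (9) gives $u=u'$. Thus $\lambda(w)$ is well defined.

Let $w^k\to w$, with corresponding points $u^k\in X$. By Lemma 4(a), every cluster point of $(u^k)$ belongs to an optimal triple of weight $w$. Since $X$ is compact, $\lambda(w^k)\to\lambda(w)$. Formula (10) again supplies a continuous inverse for the map to reduced forms.

Under the last hypothesis, triples scaled as in (7) have $\kappa\ge\kappa_0\mu$. As $F$ is Lipschitz on $X$, (9) bounds $\|u-u'\|^2$ by a constant times $\|w-w'\|\,\|u-u'\|$. ■

The correspondence is also stable under changes of the data.

**COROLLARY 3.** *Let two programs satisfy (H) and (Q) with common bounds $\mu,M$. Suppose that their image sets $\{(f(x),g(x)):x\in X\}$ are within Hausdorff distance $\delta$ in the maximum norm. Then their values satisfy*

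$$\sum_iw_i\big(\lambda_i(w)-\lambda_i'(w)\big)^2\le 2M^2\delta/\mu^3\qquad(w\in W).$$

PROOF: Take a triple satisfying (7) in each program, and put $G_i=g_i(u)g_i'(u')$, where primes refer to the second program. By (6), $\sum\tau_i(a_i-\lambda_ib_i)\ge0$ for all $(a,b)$ in the first image set. At the point $(f'(u'),g'(u'))$ this sum is therefore at least $-\delta\sum\tau_i(1+\lambda_i)$. Hence

$$\sum_iw_iG_i(1+\lambda_i)(\lambda_i'-\lambda_i)\ge-\delta M^2/\mu .$$

Interchange the programs, add, and use $G_i\ge\mu^2$. ■

We now treat an individual efficient solution without assuming (E). Fix $x^0\in X$ and put

$$\lambda^0=F(x^0),\qquad X^0=\{x\in X:F(x)\le\lambda^0\}.$$

If $x^0$ is efficient, $X^0$ is just the set of solutions with value $\lambda^0$. For $\varepsilon>0$ consider the positive multipliers

$$\tau_i=\varepsilon\big(f_i(u)+g_i(u)\big)+\big(f_i(u)-\lambda_i^0g_i(u)\big)_+ .\tag{11}$$

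**THEOREM 3 (STRONG DUALITY IN THE LIMIT).** *Consider either of the following cases.*

(a) *(H) and (Q) hold, and an $\varepsilon$-point means an optimal triple satisfying (11).*

(b) *The convex case holds, $X^0$ is compact, and an $\varepsilon$-point means a feasible point of (FD2$^+$) satisfying (11) and $y=h(u)_+$. No constraint qualification is assumed.*

*Then, for all sufficiently small $\varepsilon>0$, $\varepsilon$-points exist and have a single value $\lambda^\varepsilon$, which is locally Lipschitz in $\varepsilon$. As $\varepsilon\to0$, $\lambda^\varepsilon$ converges to an efficient value $\lambda^*\le\lambda^0$ of (FP). Moreover:*

(i) *$x^0$ is efficient if and only if $\lambda^\varepsilon\to\lambda^0$;*

(ii) *$\lambda^0$ is the value of an optimal triple with $\tau>0$ if and only if $\|\lambda^\varepsilon-\lambda^0\|=O(\varepsilon)$.*

*In particular, in case (a), $\lambda(W)$ is dense in the set of efficient values.*

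PROOF: *Existence.* In case (a) put $K=X$, and let $(u_\varepsilon,\tau,y)$ be an $\varepsilon$-point given by Lemma 4(b).

In case (b) the set $X^0$ is convex, so it lies in the interior of a compact convex set $K\subset C$. Apply Lemma 3 with (11) and $y(u)=h(u)_+$ to obtain $u_\varepsilon\in K$ and $\zeta_\varepsilon$.

In both cases write $u=u_\varepsilon$, $\lambda=F(u)$ and $d=\lambda-\lambda^0$, and let $\nu>0$ be a lower bound for the $g_i$ on $K$. For $x\in X^0$, Lemma 1 gives

$$\sum_ig_i(u)g_i(x)\big[\varepsilon(1+\lambda_i)+(d_i)_+\big]\big(\lambda_i-F_i(x)\big)+\|h(u)_+\|^2\le0 .$$

In case (a) the last term is zero. Since $\lambda_i-F_i(x)\ge d_i$, we obtain

$$\nu^2\|d_+\|^2+\|h(u)_+\|^2+\varepsilon\sum_ig_i(u)g_i(x)(1+\lambda_i)\big(\lambda_i-F_i(x)\big)\le0\qquad(x\in X^0).\tag{12}$$

The sum is bounded independently of $\varepsilon$. Thus every cluster point of $u_\varepsilon$ as $\varepsilon\to0$ lies in $X^0$. In case (b) it follows that $u_\varepsilon$ is interior to $K$ for small $\varepsilon$, and then $\zeta_\varepsilon=0$. Also $y^\top h(u)=\|h(u)_+\|^2\ge0$, so we have an $\varepsilon$-point.

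*Uniqueness.* An $\varepsilon$-point has $c_i=\varepsilon(1+\lambda_i)+(\lambda_i-\lambda_i^0)_+$. Applying Lemma 2 to an $\varepsilon$-point and an $\varepsilon'$-point gives

$$\varepsilon\sum_iG_i(\lambda_i-\lambda_i')^2\le|\varepsilon-\varepsilon'|\sum_iG_i(1+\lambda_i')\,|\lambda_i-\lambda_i'| .$$

For $\varepsilon=\varepsilon'$ this proves uniqueness. Applied to the points $u_\varepsilon,u_{\varepsilon'}\in K$, it proves the local Lipschitz property.

*Convergence.* The sum in (12) is non-positive. Hence each cluster point $\bar u$ satisfies

$$\sum_ig_i(\bar u)g_i(x)\big(1+F_i(\bar u)\big)\big(F_i(\bar u)-F_i(x)\big)\le0\qquad(x\in X^0).\tag{13}$$

A feasible $x$ with $F(x)\le F(\bar u)$ and $F(x)\ne F(\bar u)$ would lie in $X^0$ and violate (13). So $\bar u$ is efficient. If $\bar u'$ is another cluster point, we write (13) for each point with $x$ equal to the other, and add. This gives

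$$\sum_ig_i(\bar u)g_i(\bar u')\big(F_i(\bar u)-F_i(\bar u')\big)^2\le0 .$$

All cluster points therefore have one value $\lambda^*$, and $\lambda^\varepsilon\to\lambda^*$. Since $\lambda^*$ is efficient and $\lambda^*\le\lambda^0$, (i) follows. In case (a) each $\lambda^\varepsilon$ lies in $\lambda(W)$, which proves the density.

*Attainment.* Put $e=(\|d_+\|^2+\|h(u_\varepsilon)_+\|^2)^{1/2}$. Below, $M_1$ and $M_2$ do not depend on $\varepsilon$. Taking $x=x^0$ in (12) gives

$$e^2\le M_1\varepsilon\|d\|.\tag{14}$$

Suppose that $(u^0,\tau^0,y^0)$ is an optimal triple of value $\lambda^0$ with $\tau^0>0$. Lemma 1 at $x=u_\varepsilon$ gives

$$\sum_i\tau_i^0g_i(u_\varepsilon)d_i+y^{0\top}h(u_\varepsilon)\ge0 .$$

This bounds the negative parts of the $d_i$ by a multiple of $e$, so $\|d\|\le M_2e$. By (14), $\|d\|\le M_1M_2^2\varepsilon$.

Conversely, let $\|d\|=O(\varepsilon)$. Then $e=O(\varepsilon)$ by (14). By (11), $\tau/\varepsilon$ is bounded and its components are at least $\nu$. Along a sequence, $(u_\varepsilon,\tau/\varepsilon)\to(\bar u,\bar\tau)$ with $\bar u\in X$, $F(\bar u)=\lambda^0$ and $\bar\tau>0$. In case (a), Lemma 4(a) finishes the proof. In case (b), $y/\varepsilon$ is also bounded, and we pass to the limit in (2) and (3) along a subsequence. ■

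**Remark 2.** Without (E), neither the restriction to $\tau>0$ nor the passage to a limit can be omitted. In these examples $g_1=g_2=1$ and the constraints are affine.

For $F=(x_1,x_2)$ on $[1,2]^2$, the efficient value $(1,1)$ is not efficient for (FD2), because the value $(1,2)$ is dual feasible with $\tau=(1,0)$.

For $F=(1+x,x^2)$ on $[-\frac12,\frac12]$, the efficient value $(1,0)$ is not a value of (FD2$^+$). Indeed, that value forces $u=0$, then $y=0$, and then $\tau_1=0$.

**Remark 3.** Some compactness is needed. Let $X=C=\{x:x_1<1,\ x_2>0\}$, $h=-1$, $g_1=g_2=1$ and $F=(x_1^2/x_2,\,1-x_1)$. The point $(0,1)$ is efficient. For $\tau>0$, however, the second coordinate of (3) gives $u_1=0$, and the first then gives $\tau_2=0$. Thus (FD2$^+$) has no feasible point.

### 3 WEIR TYPE DUALITY AND OTHER CHOICES OF MULTIPLIERS

For differentiable functions, $g_i\nabla F_i=\nabla f_i-F_i\nabla g_i$. Replacing $\tau_i$ by $\tau_ig_i(u)$ therefore maps the feasible set of (FD2) bijectively onto that of (FD1), and preserves values. All the results of Section 2 transfer to the Weir type dual by this substitution, with (7) becoming

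$$\tau_i=w_i\,g_i(u)\big(f_i(u)+g_i(u)\big).$$

One might try instead to fix the multipliers of (FD1) or (FD2) themselves. We now determine which prescriptions give uniqueness. As before, $\tau$ refers to (FD2).

**Definition 4.** A *multiplier rule* is a continuous map $T(\lambda,b)>0$ with values in $\mathbb R^p$, defined for $\lambda\ge0$ and $b>0$ in $\mathbb R^p$. An optimal triple *obeys* $T$ if $\tau$ is a positive multiple of $T(F(u),g(u))$. The rule is *determinate* if, in every program satisfying (H) and (Q), all optimal triples obeying it have the same value.

By Lemma 4(b), in each such program at least one optimal triple obeys a given rule.

**THEOREM 4.** (i) *For $p\ge3$, a rule is determinate if and only if $T(\lambda,b)$ is everywhere a positive multiple of*

$$\big(b_1\theta_1(\lambda_1),\dots,b_p\theta_p(\lambda_p)\big),$$

*where the $\theta_i$ are positive, continuous and non-decreasing, and all but at most one are strictly increasing.*

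(ii) *For $p=2$, a rule is determinate if and only if $T_1/T_2=(b_1/b_2)R(\lambda_1,\lambda_2)$, where $R(s',t')>R(s,t)$ whenever $s'>s$ and $t'<t$.*

*A rule not of the stated form already fails for linear ratios on a segment.*

PROOF: *Sufficiency.* Take two optimal triples obeying $T$. Their values $\lambda,\lambda'$ are efficient by Corollary 1.

In case (i), scale them so that $c_i=\theta_i(\lambda_i)$ and $c_i'=\theta_i(\lambda_i')$. Every term in (5) is non-negative, and hence zero. So $\lambda$ and $\lambda'$ differ in at most one coordinate. Being efficient, they are equal.

In case (ii), if the values differ we may suppose that $\lambda_1<\lambda_1'$ and $\lambda_2>\lambda_2'$. Applying (6) to each triple gives

$$R(\lambda)\ge\frac{G_2(\lambda_2-\lambda_2')}{G_1(\lambda_1'-\lambda_1)}\ge R(\lambda'),$$

a contradiction.

*Necessity.* Put $\Theta_k=T_k/b_k$. We first show that for a determinate rule there are no $(\lambda,b)$ and $(\lambda',b')$ with $d=\lambda'-\lambda\ne0$ and

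$$\sum_kb_kb_k'\,\Theta_k(\lambda,b)\,d_k\ \ge\ 0\ \ge\ \sum_kb_kb_k'\,\Theta_k(\lambda',b')\,d_k.\tag{15}$$

Take $h(x)=(-x,x-1)$. Let $(f_k,g_k)$ be affine, equal to $(\lambda_kb_k,b_k)$ at $0$ and to $(\lambda_k'b_k',b_k')$ at $1$. Choose an open interval $C\supset[0,1]$ on which all $g_k>0$, and replace $f_k$ by $(f_k)_+$. This does not change $f_k$ on $X=[0,1]$, where its slope remains a subgradient. Hypotheses (H) and (Q) hold.

The two sums in (15) are the slopes on $X$ of

$$\sum_kT_k(\lambda,b)(f_k-\lambda_kg_k)\qquad\text{and}\qquad\sum_kT_k(\lambda',b')(f_k-\lambda_k'g_k).$$

If (15) held, both $0$ and $1$ would belong to optimal triples obeying $T$, with different values. So (15) is impossible. The rest of the proof uses only this fact.

*Step 1: the direction of $\Theta(\lambda,b)$ does not depend on $b$.* Suppose that $\lambda>0$ and that $\Theta(\lambda,b)$ and $\Theta(\lambda,b')$ are not proportional. Then some $z$ satisfies

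$$\sum_kb_kb_k'\Theta_k(\lambda,b)z_k>0>\sum_kb_kb_k'\Theta_k(\lambda,b')z_k .$$

For small $t>0$, the point $\lambda'=\lambda+tz$ gives (15). The claim follows for $\lambda>0$, and by continuity for $\lambda\ge0$. After rescaling $T$ we may write $\Theta=\Theta(\lambda)$.

*Step 2: monotonicity of $R_{ij}=\Theta_i/\Theta_j$.* Put $r_k=\Theta_k(\lambda')/\Theta_k(\lambda)$. Since $b$ and $b'$ are now arbitrary, for $d\neq0$ there is no $v>0$ with

$$\sum_kv_kd_k\ge0\ge\sum_kv_kr_kd_k.\tag{16}$$

Let $d_i>0>d_j$. If $r_i<r_j$, choose $v_jd_j=-1$, choose $v_id_i\in(1,r_j/r_i)$, and take the other $v_k$ small. Then (16) holds. If $r_i=r_j$ and all other $d_k$ vanish, (16) holds with $v_id_i=1=-v_jd_j$. Therefore

$$R_{ij}(\lambda')\ge R_{ij}(\lambda)\quad\text{whenever }\lambda_i'>\lambda_i,\ \lambda_j'<\lambda_j,\tag{17}$$

and the inequality is strict if the other coordinates agree.

Now let $\lambda$ and $\lambda'$ agree in coordinates $i$ and $j$. Apply (17) to $\lambda+te_j$ and $\lambda'+te_i$, where $e_i,e_j$ are unit coordinate vectors, and let $t\downarrow0$. Doing the same with $\lambda,\lambda'$ interchanged gives $R_{ij}(\lambda)=R_{ij}(\lambda')$. Thus $R_{ij}=R_{ij}(\lambda_i,\lambda_j)$. This proves (ii).

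*Step 3: separation of variables for $p\ge3$.* Define $\theta_i(s)=\Theta_k(0)R_{ik}(s,0)$ for any $k\ne i$. The choice of $k$ is immaterial, because for distinct $i,k,l$,

$$R_{ik}(s,0)=R_{il}(s,0)\,\Theta_l(0)/\Theta_k(0).$$

Taking $k\ne i,j$, we obtain

$$R_{ij}(s,t)=R_{ik}(s,0)/R_{jk}(t,0)=\theta_i(s)/\theta_j(t).$$

So $\Theta(\lambda)$ is proportional to $(\theta_i(\lambda_i))_i$. The strict form of (17) reads

$$\theta_i(s')\theta_j(t)>\theta_i(s)\theta_j(t')\qquad(s'>s,\ t>t').$$

Letting $t\downarrow t'$ shows that $\theta_i$ is non-decreasing. The same inequality prevents two of the functions from each being constant on some interval. ■

**Remark 4.** Fixed Schaible multipliers, fixed Weir multipliers and the weighting of [16] correspond to $T_i=w_i$, $T_i=w_i/b_i$ and $T_i=w_ib_i$. Stationarity of $\sum w_i(1+F_i)^2$ corresponds to $T_i=w_i(1+\lambda_i)/b_i$. For $p\ge2$, none of these four rules is determinate. Rule (7) has $\theta_i(s)=w_i(1+s)$.

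### 4 A CONVEX FORM OF THE DUAL

For one ratio, Schaible [13] obtained duality by transforming the problem into a convex program. Rule (7) gives a convex formulation for several ratios with different denominators. In the convex case, and for $w\in W$, consider

$$\text{(CD}_w\text{):}\qquad\text{Maximise } D(a,b,y)=\inf_{x\in C}\Big\{\sum_iw_i\Big[(a_i+b_i)f_i(x)-\Big(a_i+\frac{a_i^2}{b_i}\Big)g_i(x)\Big]+y^\top h(x)\Big\}$$

subject to

$$u\in X,\qquad a\ge f(u),\qquad 0<b\le g(u),\qquad y\ge0.$$

**THEOREM 5.** *In the convex case, (CD$_w$) maximises a concave function over a convex set, and $D\le0$ on that set. A pair $(u,y)$ extends to a feasible point with $D=0$ if and only if $(u,\tau,y)$, with $\tau$ given by (7), is an optimal triple. These pairs form a convex set. If (Q) holds, the maximum is attained and equals $0$, and every maximiser has $a_i/b_i=\lambda_i(w)$ for all $i$.*

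PROOF: The feasible set is convex. Since $g_i(x)>0$ and $a_i^2/b_i$ is convex, $D$ is an infimum of concave functions. The expression in braces equals

$$L(x)=\sum_iw_i(a_i+b_i)\Big(f_i(x)-\frac{a_i}{b_i}\,g_i(x)\Big)+y^\top h(x).$$

At a feasible point $a_i/b_i\ge F_i(u)$, so each term of $L(u)$ is non-positive. Hence $D\le L(u)\le0$.

If $(u,\tau,y)$ is an optimal triple satisfying (7), take $a=f(u)$ and $b=g(u)$. Lemma 1 gives $L\ge0$ on $C$, so $D=0$.

Conversely, let $D=0$. Then $a_i/b_i=F_i(u)$ for all $i$, $y^\top h(u)=0$, and $u$ minimises $L$ on $C$. If $f_i(u)>0$, this forces $a_i=f_i(u)$ and $b_i=g_i(u)$. If $f_i(u)=0$, then $a_i=0$. In that case, raising $b_i$ to $g_i(u)$ adds to $L$ a non-negative function vanishing at $u$, so $u$ remains a minimiser. Thus $u$ minimises the convex function

$$\sum_i\tau_i\big(f_i-F_i(u)g_i\big)+y^\top h,$$

with $\tau$ as in (7). The subdifferential sum rule gives (3).

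The pairs in question form a projection of the convex set of feasible points with $D\ge0$. The final assertion follows from Theorem 2. ■

### REFERENCES

[1] K.J. Arrow, E.W. Barankin and D. Blackwell, 'Admissible points of convex sets', in *Contributions to the Theory of Games II*, pp. 87–91 (Princeton University Press, 1953).

[2] H. Aziz, F. Brandl and F. Brandt, 'Universal Pareto dominance and welfare for plausible utility functions', *J. Math. Econom.* **60** (2015), 123–133.

[3] R.I. Boţ, R. Chares and G. Wanka, 'Duality for multiobjective fractional programming problems', *Nonlinear Anal. Forum* **11** (2006), 185–201.

[4] F.E. Browder, 'Existence and approximation of solutions of nonlinear variational inequalities', *Proc. Nat. Acad. Sci. U.S.A.* **56** (1966), 1080–1086.

[5] R.R. Egudo, 'Multiobjective fractional duality', *Bull. Austral. Math. Soc.* **37** (1988), 367–378.

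[6] R.R. Egudo, T. Weir and B. Mond, 'Duality without constraint qualification for multiobjective programming', *J. Austral. Math. Soc. Ser. B* **33** (1992), 531–544.

[7] S. Kakutani, 'A generalization of Brouwer's fixed point theorem', *Duke Math. J.* **8** (1941), 457–459.

[8] G.M. Lee, D.S. Kim, B.S. Lee and N.D. Yen, 'Vector variational inequality as a tool for studying vector optimization problems', *Nonlinear Anal.* **34** (1998), 745–765.

[9] G.J. Minty, 'Monotone (nonlinear) operators in Hilbert space', *Duke Math. J.* **29** (1962), 341–346.

[10] Y. Mizota, N. Hamada and S. Ichiki, 'All unconstrained strongly convex problems are weakly simplicial', arXiv:2106.12704 (2021).

[11] M.B. Moustaid, M. Laghdir, I. Dali and A. Rikouane, 'Sequential efficiency optimality conditions for multiobjective fractional programming problems via sequential subdifferential calculus', *Le Matematiche* **76** (2021), 79–96.

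[12] R.T. Rockafellar, *Convex Analysis* (Princeton University Press, 1970).

[13] S. Schaible, 'Fractional programming. I. Duality', *Management Sci.* **22** (1976), 858–867.

[14] J.P. Vial, 'Strong and weak convexity of sets and functions', *Math. Oper. Res.* **8** (1983), 231–259.

[15] T. Weir, 'A duality theorem for a multiple objective fractional optimization problem', *Bull. Austral. Math. Soc.* **34** (1986), 415–425.

[16] N.D. Yen and T.D. Phuong, 'Connectedness and stability of the solution sets in linear fractional vector optimization problems', in *Vector Variational Inequalities and Vector Equilibria*, ed. F. Giannessi, pp. 479–489 (Kluwer, 2000).

[17] P.L. Yu, 'A class of solutions for group decision problems', *Management Sci.* **19** (1973), 936–946.
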